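\documentclass[12pt]{article}
\usepackage[margin=.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf A Short Convergence Proof for the Incremental Estimation of Minimum Density Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the convergence theorem of Hofmeyr (2021) for the incremental estimation of minimum density hyperplanes. The bias and variance of the stochastic gradients are both read off from a single positive semi-definite matrix function, and no assumption on third derivatives is needed. For learning rates of order $t^{-r}$, with $r\le 1$, and bandwidths of order $t^{-q}$, the theorem is proved whenever $r+q>1$ and $2r-3q>1$. The first inequality follows from the original hypotheses. The second corrects them: whenever it is violated the conclusion fails, already for Gaussian data. The proof therefore covers every pair $(r,q)$ for which the original statement is true.
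\end{abstract}

\section{Introduction}

Density based clustering looks for cluster boundaries in regions where the data are sparse. The minimum density hyperplane of \citet{pavlidis} does so among linear boundaries. If $X$ is a random vector in $\R^d$ with a density, and $\|\bv\|=1$, then the integral of this density over the hyperplane $\{\bx:\bv^\top\bx=b\}$ is
\[
F(\bv,b):=f_{\bv^\top X}(b),
\]
the density of $\bv^\top X$ at $b$. \citet{hofmeyr} proposed to minimise a penalised form of $F$ by stochastic gradient descent (SGD), using one observation per step and a Gaussian kernel whose bandwidth tends to zero. The main theoretical result of that work is that the expected squared gradients along the iterates, weighted by the learning rates, are summable.\footnote{All comparisons are with the arXiv text. A later version appeared in \emph{Pattern Recognition} (2023), which we have not been able to consult.}

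The original proof rests on six estimates. These are obtained through conditional densities, third order Taylor expansions, a splitting of the tails and an induction on the size of the iterates. In this paper we use three bounds, all of which come from the observation that the main assumption, a quadratic upper bound on $F$, survives smoothing. One bound is then a substitution. The other two follow because a non-negative integrable function whose second derivative is bounded above must be bounded, as must its first derivative. Third derivatives play no part, and we find that one of the original conditions on the learning rates has to be corrected.

The paper has the following structure. Section~\ref{sec:conv} states and proves the theorem, with the three bounds derived in the appendix. Section~\ref{sec:sharp} shows that the correction is unavoidable, and Section~\ref{sec:conc} concludes.

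\section{Convergence of the Incremental Estimates}\label{sec:conv}

We first recall the setting of \citet{hofmeyr}. The observations $X^{(1)},X^{(2)},\dots$ are independent copies of $X$, which is taken to be centred. For constants $C,\alpha\ge0$, the objective is
\[
O(\bv,b):=F(\bv,b)+Q(b),\qquad Q(b):=C(|b|-\alpha)_+^2,
\]
on the set $\cS:=\{(\bv,b):\|\bv\|=1,\ b\in\R\}$. Let $\phi$ be the standard Gaussian density and $\phi_h(y):=\phi(y/h)/h$. From a fixed $(\bv^{(0)},b^{(0)})\in\cS$ the iterates are\footnote{Should the denominator vanish, $\bv^{(t+1)}$ may be any unit vector.}
\begin{align*}
\beta^{(t+1)}&:=-\phi_{h^{(t+1)}}'\big(b^{(t)}-\bv^{(t)\top}X^{(t+1)}\big),\\
\bv^{(t+1)}&=\frac{\bv^{(t)}-\gamma_1^{(t+1)}\beta^{(t+1)}X^{(t+1)}}{\|\bv^{(t)}-\gamma_1^{(t+1)}\beta^{(t+1)}X^{(t+1)}\|},\\
b^{(t+1)}&=b^{(t)}+\gamma_2^{(t+1)}\big(\beta^{(t+1)}-Q'(b^{(t)})\big).
\end{align*}
Here $\gamma_i^{(t)}=\bar\gamma_it^{-r}$ and $h^{(t)}=s^{(t-1)}t^{-q}$, with $\bar\gamma_1,\bar\gamma_2,q>0$ and $0<r\le1$. The scale $s^{(t)}$ is determined by the first $t$ observations and lies between two positive constants, the larger of which we call $\bar s$.

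With $P:=\I-\bv\bv^\top$, the gradient of the objective along $\cS$ is
\[
\bg=(\bg_1,g_2):=(P\nabla_\bv F,\ \partial_bO).
\]
The two series in the original theorem are finite precisely when
\begin{equation}\label{eq:main}
\sum_{t=0}^\infty(t+1)^{-r}E\big[\|\bg(\bv^{(t)},b^{(t)})\|^2\big]<\infty.
\end{equation}
The consequence drawn there follows at once. If $N_t$ is uniform on $\{t,\dots,2t\}$ and independent of the data, then $E[\|\bg(\bv^{(N_t)},b^{(N_t)})\|^2]$ is at most twice the tail of this series from index $t$. Hence the gradient at time $N_t$ tends to zero in probability.

Like the original proof, ours sums a descent inequality, a method which is standard \citep{robbins,ghadimi}. We let the bias enter through its square, as do \citet{ajalloeian} and, on manifolds, \citet{durmus}; see also \citet{karandikar} for variances which grow with $t$. These general results take bounds on bias and variance as hypotheses, whereas here the work lies in establishing them. Passing smoothness to a Gaussian convolution is familiar from \citet{nesterov}, and for fixed $\bv$ and $C=0$ the update of $b$ is, up to sign, the mode estimator of \citet{tsybakov}. As far as we know, the matrix argument in the appendix has not been used for this problem before.

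We use the first three of the four assumptions of \citet{hofmeyr}.
\begin{enumerate}
\item $F$ is differentiable, and there is an $L>0$ such that for all $\theta,\theta'\in\cS$,
\[
F(\theta')\le F(\theta)+\nabla F(\theta)^\top(\theta'-\theta)+L\|\theta'-\theta\|^2.
\]
\item $E[\|X\|^2]<\infty$.
\item $F$, $\partial_bF$ and $\partial_b^2F$ are bounded on $\cS$.
\end{enumerate}
In Assumption 1 we have absorbed a cross term into $L$. The sign of the linear term is misprinted in the original statement, and the sign above is the one which is verified and used there. Likewise, the bounds in Assumption 3 are uniform in $\bv$, as they are in the original proof.

\begin{theorem}
Under Assumptions 1--3, if $r+q>1$ and $2r-3q>1$ then \eqref{eq:main} holds.
\end{theorem}

The original hypotheses include $r+\eta>1$ and $q\ge\eta$, where $\eta$ comes from the fourth assumption, and so they imply $r+q>1$. In place of $2r-3q>1$ they require only $r-q>1/2$, which Section~\ref{sec:sharp} shows to be insufficient. The values used in practice, $r=1$ and $q=0.2$, satisfy our conditions.

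Now, towards the proof, let $K$ denote a constant which may change from line to line but does not depend on $t$, $\bv$, $b$ or $h$. For $(\bv,b)\in\cS$ and $0<h\le\bar s$ put
\[
Y:=\bv^\top X,\qquad \beta:=-\phi_h'(b-Y),\qquad \bxi:=(PX,-1)\in\R^{d+1}.
\]
With $z=(b-Y)/h$ we have $\beta=h^{-2}z\phi(z)$. The appendix shows that
\begin{align}
b\,E[\beta]&\le K,\label{eq:drift}\\
E\big[\beta^2(1+|b-Y|)\|\bxi\|^2\big]&\le Kh^{-3},\label{eq:var}\\
\big\|E[\beta\bxi]-(P\nabla_\bv F,\partial_bF)\big\|^2&\le Kh.\label{eq:bias}
\end{align}
Note also that $F(\lambda\bv,\lambda b)=F(\bv,b)/\lambda$ for $\lambda>0$, and so by Euler's identity
\begin{equation}\label{eq:euler}
\bv^\top\nabla_\bv F=-F-b\,\partial_bF.
\end{equation}

\paragraph{A single update.}
Consider the step from $(\bv,b)=(\bv^{(t)},b^{(t)})$ to $(\bv^+,b^+)=(\bv^{(t+1)},b^{(t+1)})$, and drop the superscript $(t+1)$ from $X,\beta,h,\gamma_1,\gamma_2$. Set
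\[
a:=\gamma_1\beta Y,\qquad \bp:=\gamma_1\beta PX,\qquad \delta:=b^+-b,
\]
so that $\bv^+$ is the normalisation of $(1-a)\bv-\bp$. We claim that
\begin{equation}\label{eq:path}
\begin{split}
O(\bv^+,b^+)\le{}& O(\bv,b)-\bg_1^\top\bp+g_2\delta+K\big(\|\bp\|^2+\delta^2+|a|^3\big)\\
&+K\|\bg\|\big((1+|b|)\|\bp\|^2+|a|\,\|\bp\|\big).
\end{split}
\end{equation}
Since $Q'$ is $2C$-Lipschitz, $O$ satisfies the inequality in Assumption 1 with constant $L+C$.

Suppose first that $|a|\le1/2$. Then $\bv^+=(\bv-\tilde\bp)/n$, where $\tilde\bp:=\bp/(1-a)$ is orthogonal to $\bv$ and $n:=(1+\|\tilde\bp\|^2)^{1/2}$. We have $0\le1-1/n\le n-1\le2\|\bp\|^2$, and hence
\begin{align*}
\|\bv^+-\bv\|^2&=2(1-1/n)\le4\|\bp\|^2,\\
\|\bv^+-\bv+\bp\|&\le(n-1)+\|\tilde\bp-\bp\|\le2\|\bp\|^2+2|a|\,\|\bp\|.
\end{align*}
By \eqref{eq:euler},
\[
\nabla_\bv F^\top(\bv^+-\bv)=\bg_1^\top(\bv^+-\bv)+(F+b\,\partial_bF)(1-1/n),
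\]
and $F+b\,\partial_bF\le K+|b|\,\|\bg\|$ because $bQ'(b)\ge0$. Substituting these into the inequality for $O$ gives \eqref{eq:path}.

If instead $|a|>1/2$, then $O(\bv^+,b^+)\le O(\bv,b^+)+8|a|^3\sup_\cS F$. Apply the inequality for $O$ to $(\bv,b)$ and $(\bv,b^+)$, and add $0\le-\bg_1^\top\bp+2\|\bg\|\,|a|\,\|\bp\|$, to obtain \eqref{eq:path} again.

\paragraph{Taking expectations.}
Let $E_t$ denote expectation given the first $t$ observations, which determine $\bv$, $b$ and $h$. Put $\gamma:=(t+1)^{-r}$ and $c:=\min\{\bar\gamma_1,\bar\gamma_2\}$. From \eqref{eq:bias} we get
\[
E_t[-\bg_1^\top\bp+g_2\delta]\le-c\gamma\|\bg\|^2+K\gamma h^{1/2}\|\bg\|.
\]
From \eqref{eq:var}, with $|Q'(b)|\le\|\bg\|+K$ and $|Y|\le|b|+|b-Y|$, we get
\[
E_t[\|\bp\|^2]\le K\gamma^2h^{-3},\quad
E_t[\delta^2]\le K\gamma^2(h^{-3}+\|\bg\|^2),\quad
E_t[|a|\,\|\bp\|]\le K\gamma^2h^{-3}(1+|b|).
\]
Finally, $|\beta|^3|Y|\le Kh^{-6}(1+|b|)$ and $E_t[Y^2]\le K$, so that $E_t[|a|^3]\le K\gamma^3h^{-6}(1+|b|)$.

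Insert these in \eqref{eq:path}. By Young's inequality the terms which are linear in $\|\bg\|$ satisfy
\[
K\gamma\|\bg\|\big(h^{1/2}+\gamma h^{-3}(1+|b|)\big)\le\tfrac c4\gamma\|\bg\|^2+K\big(\gamma h+\gamma^3h^{-6}(1+b^2)\big).
\]
Choose $t_0$ so that $K\gamma^2\le c\gamma/4$ and $2C\gamma_2\le1$ for all $t\ge t_0$. For these $t$ we then have
\begin{equation}\label{eq:descent}
E_t[O(\bv^+,b^+)]\le O(\bv,b)-\tfrac c2\gamma\|\bg\|^2+K\big(\gamma h+\gamma^2h^{-3}+\gamma^3h^{-6}(1+b^2)\big).
\end{equation}

\paragraph{Summing over $t$.}
Each $b^{(t)}$ is a bounded random variable, because $|\beta|\le h^{-2}$, and $\bg_1$ is bounded, by \eqref{eq:var} and \eqref{eq:bias} with $h=\bar s$. The individual terms in \eqref{eq:main}, and each $E[O(\bv^{(t)},b^{(t)})]$, are therefore finite.

For $t\ge t_0$ we can write $b^+=\kappa b+\gamma_2\beta$, where $\kappa\in[0,1]$ is determined by $b$ and $t$. As $r>3q$, it follows from \eqref{eq:drift} and \eqref{eq:var} that
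\[
E_t[(b^+)^2]\le b^2+K\gamma+K\gamma^2h^{-3}\le b^2+K\gamma,
\]
and hence $1+E[(b^{(t)})^2]\le Kt^{1-r}\log t$ for $t\ge2$. The expectation of the last term in \eqref{eq:descent} is thus at most
\[
K\big(t^{-(r+q)}+t^{-(2r-3q)}+t^{1-2(2r-3q)}\log t\big),
\]
which is summable when $r+q>1$ and $2r-3q>1$. Taking expectations in \eqref{eq:descent}, summing over $t\ge t_0$ and using $O\ge0$ yields \eqref{eq:main}. \qed

\section{Necessity of the Condition $2r-3q>1$}\label{sec:sharp}

In this section we show that \eqref{eq:main} can fail for every pair with $0<r\le1$ and $2r-3q\le1$. This includes $r=1$, $q=0.4$, which meets all of the original conditions with $\eta=0.2$. The discrepancy can be traced to the second moment of the stochastic gradient. \citet{hofmeyr} uses the order $t^{2q}$ in the main text but derives only $t^{4q}$ in the appendix. The latter leads to the condition $r-2q>1/2$, which is more restrictive than ours.

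Let $X$ be standard Gaussian, so that all four original assumptions hold, and take $C=1$, $\alpha=0$ and $s^{(t)}\equiv1$. Then $g_2=(2-\phi(b))b$, so $\|\bg\|\ge|b|$, and the update is $b^+=(1-2\gamma_2)b+\gamma_2\beta$. We have $bE_t[\beta]=-b\,\phi'_{\sqrt{1+h^2}}(b)\ge0$. Restricting the integral below to $|z|\le1$ also gives
\[
E_t[\beta^2]=h^{-3}\int z^2\phi(z)^2\phi(b-hz)\,dz\ge c_0h^{-3}(1-b^2)_+
\]
for some $c_0>0$. Now $\gamma^2h^{-3}\ge1/(t+1)$, and so with $x_t:=E[(b^{(t)})^2]$ and $c_1:=c_0\bar\gamma_2^2$ we find, for large $t$,
\[
x_{t+1}\ge(1-4\gamma_2)x_t+\frac{c_1(1-x_t)}{t+1}\ge x_t-K(t+1)^{-r}x_t+\frac{c_1}{t+1}.
\]
If \eqref{eq:main} held then $\sum_t(t+1)^{-r}x_t$ would be finite, and summing the above would give $x_t\to\infty$. These two statements are incompatible when $r\le1$.

\section{Conclusions}\label{sec:conc}

We have shown that the convergence of incrementally estimated minimum density hyperplanes follows from one descent inequality and three elementary bounds. The argument needs no third derivatives and applies to every penalty $C\ge0$. Within the range of rates originally proposed, the theorem is true exactly when $2r-3q>1$. We make no claim that the condition $r+q>1$ is necessary.

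\section*{Appendix}

\subsection*{Gaussian mixtures satisfy Assumptions 1--3}

This is needed only for the example in Section~\ref{sec:sharp}, and shortens the corresponding verification in \citet{hofmeyr}. For a finite mixture with non-singular covariances,
\[
F(\bv,b)=\sum_k\frac{\pi_k}{\sigma_k}\phi(z_k),\qquad \sigma_k:=(\bv^\top\Sigma_k\bv)^{1/2},\qquad z_k:=\frac{b-\bv^\top\boldsymbol{\mu}_k}{\sigma_k}.
\]
On the region $1/2\le\|\bv\|\le1$, each derivative of a summand is $\phi(z_k)$ times a polynomial in $z_k$ with bounded coefficients. Hence $F$, $\nabla F$ and $\nabla^2F$ are bounded there, which gives Assumption 3. If $\|\theta'-\theta\|\le1$, the segment joining $\theta,\theta'\in\cS$ stays in this region and Assumption 1 follows from Taylor's theorem. Otherwise it follows from the bounds on $F$ and $\nabla F$. Assumption 2 is clear.

\subsection*{Smoothing preserves Assumption 1}

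With $Z$ a standard Gaussian variable, define
\[
F_h(\bv,b):=E[\phi_h(b-\bv^\top X)]=E[F(\bv,b+hZ)].
\]
By Assumption 2 the first expression is twice continuously differentiable, with
\begin{equation}\label{eq:derivs}
\nabla F_h=E[\beta\,(X,-1)],\qquad \nabla^2F_h=E\big[\phi_h''(b-Y)\,(X,-1)(X,-1)^\top\big].
\end{equation}
The second expression may be differentiated once under the expectation. Indeed, on $\cS$ we have $|\bv^\top\nabla_\bv F|\le K(1+|b|)$ by \eqref{eq:euler}. Assumption 1 with $\theta'=(\pm\bw,b)$ then gives the same bound for $|\bw^\top\nabla_\bv F|$, for any unit vector $\bw\perp\bv$. By homogeneity $\|\nabla F\|\le K(1+|b|)$ for $1/2\le\|\bv\|\le2$, and dominated convergence applies.

Shifting the last coordinate of both points in Assumption 1 by $hZ$ and averaging therefore shows that \emph{$F_h$ satisfies Assumption 1 with the same $L$}. By Assumption 3 we also have, on $\cS$, that $0\le F_h\le K$, that $|\partial_b^2F_h|\le K$, and that $F_h\to F$ uniformly as $h\to0$.

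\subsection*{Bounding $bE[\beta]$ in Eq.~(\ref{eq:drift})}

Assumption 1 for $F_h$, with $\theta'=(-\bv,b)$, gives $0\le F_h(\bv,b)-2E[\beta Y]+4L$. Hence
\[
bE[\beta]=E[\beta Y]+E[\beta(b-Y)]\le K+\int z^2\phi(z)F(\bv,b-hz)\,dz\le K.
\]

\subsection*{Bounding the second moment in Eq.~(\ref{eq:var})}

Fix $\bv$ and $h$, and consider the positive semi-definite matrix function
\[
M(b):=E\big[\phi_h(b-Y)\,\bxi\bxi^\top\big].
\]
By \eqref{eq:derivs}, $M''(b)$ is the Hessian of $F_h$ projected onto the tangent space of $\cS$ at $\theta=(\bv,b)$. Comparing Assumption 1 for $F_h$ with its second order Taylor expansion, as $\theta'\to\theta$ within $\cS$, gives
\begin{equation}\label{eq:concave}
M''(b)\preceq2L\,\I.
\end{equation}
For a unit vector $\bx\in\R^{d+1}$, the function $m(b):=\bx^\top M(b)\bx$ thus satisfies $m\ge0$, $m''\le2L$ and $\int m\le1+E[\|X\|^2]$. Since $0\le m(b)+m'(b)\tau+L\tau^2$ for all $\tau$, we have $(m')^2\le4Lm$, which is the inequality of \citet{glaeser}. It follows that $|(m^{3/2})'|\le3\sqrt L\,m$, and as $\inf m=0$ this gives $m^{3/2}\le3\sqrt L\int m$. So $m$ is bounded, and hence so is $m'$. The matrices being symmetric, we conclude that
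\begin{equation}\label{eq:Mbound}
\|M(b)\|\le K,\qquad\|M'(b)\|\le K,
\end{equation}
uniformly in $\bv$, $b$ and $h$. Now
\[
\beta^2(1+|b-Y|)=h^{-4}z^2\phi(z)^2(1+h|z|)\le Kh^{-3}\phi_h(b-Y),
\]
so the left side of \eqref{eq:var} is at most $Kh^{-3}\operatorname{tr}M(b)\le Kh^{-3}$.

\subsection*{Bounding the bias in Eq.~(\ref{eq:bias})}

Let $\be:=(\mathbf 0,1)$. Then $D_h(b):=E[\beta\bxi]$ equals $M'(b)\be$, and by \eqref{eq:derivs} it is the gradient of $F_h$ along $\cS$. For $\tau>0$, the matrix
\[
A:=2L\tau\I-\big(M'(b+\tau)-M'(b)\big)
\]
is positive semi-definite by \eqref{eq:concave}. We have $\|A\|\le K(1+\tau)$ by \eqref{eq:Mbound}, and $\be^\top A\be\le K\tau$ because $\be^\top M''\be=\partial_b^2F_h$ is bounded. The inequality $\|A\be\|^2\le\|A\|\,\be^\top A\be$ therefore gives
\[
\|D_h(b+\tau)-D_h(b)\|^2\le K(|\tau|+\tau^2),
\]
for $\tau>0$ and hence for all $\tau$.

For $0<\epsilon<h$ we have $D_h(b)=E[D_\epsilon(b+\sqrt{h^2-\epsilon^2}\,Z)]$. Applying the last bound to $D_\epsilon$, with Jensen's inequality, yields
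\[
\|D_h(b)-D_\epsilon(b)\|^2\le Kh.
\]
The gradients $D_\epsilon$ thus converge uniformly on $\cS$ as $\epsilon\to0$. Since $F_\epsilon\to F$, their limit is the gradient of $F$ along $\cS$, namely $(P\nabla_\bv F,\partial_bF)$. Letting $\epsilon\to0$ gives \eqref{eq:bias}.

\begin{thebibliography}{10}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Durmus et~al.(2020)]{durmus}
A.~Durmus, P.~Jim\'enez, \'E.~Moulines, S.~Said and H.-T. Wai. Convergence analysis of Riemannian stochastic approximation schemes. arXiv:2005.13284, 2020.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Glaeser(1963)]{glaeser}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13(2):203--210, 1963.

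\bibitem[Hofmeyr(2021)]{hofmeyr}
D.~P. Hofmeyr. Clustering large data sets with incremental estimation of low-density separating hyperplanes. arXiv:2108.03442, 2021.

\bibitem[Karandikar and Vidyasagar(2023)]{karandikar}
R.~L. Karandikar and M.~Vidyasagar. Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828, 2023.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem[Pavlidis et~al.(2016)]{pavlidis}
N.~G. Pavlidis, D.~P. Hofmeyr and S.~K. Tasoulis. Minimum density hyperplanes. \emph{Journal of Machine Learning Research}, 17:1--33, 2016.

\bibitem[Robbins and Siegmund(1971)]{robbins}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

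\bibitem[Tsybakov(1990)]{tsybakov}
A.~B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. \emph{Problems of Information Transmission}, 26(1):31--37, 1990.

\end{thebibliography}

\end{document}
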